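# Linear Convergence of a Trust Region Proximal BFGS Method for Convex Multi-objective Problems with Analytic Smooth Parts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, a linear rate is established for composite multi-objective problems in which every objective is the sum of a real-analytic convex function and an arbitrary finite convex function, and the initial level set is bounded. The method is Ansary's trust region proximal gradient method with damped BFGS matrices, modified so that a rejected step is halved and the radius stays bounded below. The standard merit function is shown to tend to zero R-linearly, without strong convexity, an error bound, or any assumption on the generated matrices. The same proof shows that the classical BFGS method with a Wolfe line search converges R-linearly on every real-analytic convex function with bounded level sets, even if the Hessian at the minimizer is singular. The general contraction factor is very close to one. An explicit factor, independent of conditioning, is obtained for quadratic smooth parts when the initial matrices and the radii are large enough. In contrast, the proximal gradient method is shown to be sublinear on a bi-objective $l_1$-regularized least squares problem.

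## 1 Introduction

Descent methods for multi-objective optimization improve all objectives at once and need no weights from the user. For composite objectives, the basic method is the proximal gradient method of Tanabe, Fukuda and Yamashita [17]. A quasi-Newton version is given in [13]. Ansary [1] introduced a trust region version with one damped BFGS matrix for each objective, and reported savings in function evaluations. The analysis in [1] assumes bounds on these matrices and gives no rate.

For convex problems, the proximal gradient method reduces the merit function at the rate $O(1/k)$ [18]. The rate $o(1/k^2)$ is known for an accelerated method [21] and for a regularized Newton method [20]. Linear and superlinear rates have been obtained under strong convexity, a Polyak–Łojasiewicz inequality, or a positive definite weighted Hessian [4, 18]. Such assumptions exclude simple objectives like $x^4$. We will see that they can also fail for the $l_1$-regularized least squares problems considered in [1].

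There is a similar gap for one objective. Powell [14] proved that BFGS with a Wolfe line search converges on smooth convex functions with bounded level sets. The linear rates in [3, 10] require strong convexity. Complexity without strong convexity is studied in [6], and regularized SR1 methods are analysed under a Kurdyka–Łojasiewicz inequality in [19]. Decker and Kelley [5] proved a local linear rate for Broyden's method on a special class of singular equations. Cutting plane methods converge linearly in fixed dimension. To our knowledge, however, no linear rate for BFGS was known even for general convex polynomials.

The following results are proved here. The first three assume a bounded initial level set.

1. If the smooth parts are convex and real-analytic, the method of [1], with backtracking in place of radius reduction, converges R-linearly in the merit function. The nonsmooth parts are arbitrary finite convex functions. The initial matrices are arbitrary positive definite matrices. Analyticity can be replaced by the weaker condition (1) below.
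2. The classical BFGS method with any Wolfe step lengths converges R-linearly, in values and in iterates, on every real-analytic convex function.
3. For quadratic smooth parts, with large enough initial matrices and radii, the method of [1] needs no modification. With $m$ objectives and $n$ variables, its merit function is $O\big(\sqrt{k}\,e^{-k/(3000m^2n)}\big)$.
4. The proximal gradient method can be as slow as $1/k^2$ on a bi-objective $l_1$-regularized least squares problem.

The trace and determinant estimates used below go back to Powell [14]. Log-determinant potentials appear in [3, 16]. These arguments compare the matrices with one fixed metric. At a degenerate solution the curvature keeps changing its scale and shape, so we use a hierarchy of moving metrics, indexed by the number of directions in which each matrix overestimates the curvature. The main new step is Lemma 7.

Section 2 contains the prerequisites. The algorithms are stated in Section 3 and analysed in Section 4. Quadratic problems and examples are treated in Section 5.

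## 2 Preliminaries

We study
$$(MOP):\qquad \min_{x\in\mathbb R^n}F(x)=(F_1(x),\dots,F_m(x)),\qquad F_j=f_j+g_j ,$$
where $f_j,g_j:\mathbb R^n\to\mathbb R$ are convex and $f_j$ is continuously differentiable, for $j\in\Lambda_m=\{1,\dots,m\}$. Vector inequalities are componentwise. Progress is measured by the merit function (see [18])
$$u(x)=\sup_{y}\min_{j\in\Lambda_m}\{F_j(x)-F_j(y)\}.$$
It is nonnegative and vanishes exactly at the weak efficient solutions. It satisfies $u(x')\le u(x)$ whenever $F(x')\le F(x)$. For $m=1$ it equals $F(x)-\inf F$.

For a differentiable convex $f$, put $D(y,x)=f(y)-f(x)-\nabla f(x)^T(y-x)$. We write $D_j$ when $f=f_j$.

**Definition 1.** Let $\kappa\ge1$. The function $f$ is *$\kappa$-regular* on a convex set $X$ if
$$D(x+\theta(y-x),x)\le\kappa\theta^2D(y,x)\qquad\text{for all }x,y\in X,\ \theta\in[0,1].\tag{1}$$

This is a special case of the triangle scaling inequality of [9]. It is preserved by sums and by affine changes of variables.

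**Lemma 1.** *Let $X$ be compact and convex. A convex $f$ is $\kappa$-regular on $X$ for some $\kappa$ in each of the following cases.*

*(i) $f(x)=h(Ax)+c^Tx$, where $h$ is strongly convex with Lipschitz gradient on $AX$.*

*(ii) $f$ is a polynomial. Here $\kappa$ depends only on the degree.*

*(iii) $f$ is real-analytic on $\mathbb R^n$.*

**Proof:** In case (i), $D(y,x)$ lies between two positive multiples of $\|A(y-x)\|^2$, which gives (1).

In the other cases put $w=y-x$ and $\psi(t)=w^T\nabla^2f(x+tw)w\ge0$. It suffices to prove
$$\max_{[0,1]}\psi\le K\int_0^1\psi\tag{2}$$
with $K$ independent of $x,y$. Indeed, $D(x+\theta w,x)\le\frac12\theta^2\max\psi$, and (2) gives $D(y,x)=\int_0^1(1-t)\psi\,dt\ge\max\psi/(2K^2)$. So $\kappa=K^2$ works.

By equivalence of norms, $\max_{[0,1]}|\pi|\le K_N\int_0^1|\pi|$ for polynomials $\pi$ of degree at most $N$. This proves (ii).

For (iii) we use the Bautin ideal argument (see [8]). Expand
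$$\Psi(x,e,t)=e^T\nabla^2f(x+te)e=\sum_ic_i(x,e)t^i$$
near $(x_0,e_0,0)$, where $x_0\in X$ and $\|e_0\|=1$. The ring of analytic germs is Noetherian, so for some $N$ the germs $c_0,\dots,c_N$ generate all the $c_i$. Let $\mathcal I$ be the ideal they generate among germs in $(x,e,t)$, and put $\pi=\sum_{i\le N}c_it^i$.

The germ $(\Psi-\pi)/t^{N+1}$ lies in $\mathcal I+(t^l)$ for every $l$. By Krull's intersection theorem it lies in $\mathcal I$. Hence, for $(x,e)$ near $(x_0,e_0)$ and $0\le t\le h$ with $h$ small,
$$|\Psi-\pi|\le K'h^{N+1}\sum_{i\le N}|c_i|\le K''h\max_{[0,h]}|\pi| .$$
So (2) holds with $K=4K_N$ on all sufficiently short segments with these starting points and directions. By compactness it holds, with one constant, on all segments in $X$ shorter than some $h_0>0$. Any segment in $X$ splits into a bounded number of equal segments of this kind. This proves (2). ∎

Parts (i)–(iii) of the next lemma are forms of the engulfing and doubling properties from Monge–Ampère theory (see [7]).

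**Lemma 2.** *Let $f$ be $\kappa$-regular on $X$ and let $x,y,z\in X$. With $C$ depending only on $\kappa$:*

*(i) $D(y,x)\le4\kappa D(x,y)$.*

*(ii) $D(y,x)\le C\big(f(x)+f(y)-2f(\tfrac{x+y}2)\big)\le C\big(D(x,z)+D(y,z)\big)$.*

*(iii) $D(x+2s,x)\le C\,D(x+s,x)$ if $x+2s\in X$.*

*(iv) For $s=y-x$ and $v=\nabla f(y)-\nabla f(x)$, we have $(v^T(z-y))^2\le C\,s^Tv\,\big(s^Tv+D(z,y)\big)$.*

**Proof:** (i) Put $\phi(t)=D(x+t(y-x),x)$ and $\theta=1/(2\kappa)$. By (1), $\phi(\theta)\le\frac\theta2\phi(1)$. By convexity, $\phi'(1)\ge\frac{\phi(1)-\phi(\theta)}{1-\theta}\ge(1+\frac\theta2)\phi(1)$. Since $D(x,y)=\phi'(1)-\phi(1)$, (i) follows.

(ii) Let $c=(x+y)/2$. We have
$$D(y,x)+D(x,y)=2\big[D(y,c)+D(c,y)+D(x,c)+D(c,x)\big].$$
Now use (i) and
$$D(x,c)+D(y,c)=f(x)+f(y)-2f(c)=D(x,z)+D(y,z)-2D(c,z).$$

(iii) For $\phi(t)=D(x+ts,x)$, part (i) gives $t\phi'(t)\le(1+4\kappa)\phi(t)$. So $t^{-1-4\kappa}\phi(t)$ is nonincreasing.

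(iv) Put $z_\theta=y+\theta(z-y)$ for $0<\theta\le1$. Then
$$\theta v^T(z-y)=D(z_\theta,x)-D(z_\theta,y)-D(y,x).$$
Also $s^Tv=D(x,y)+D(y,x)$. By (ii) and (1),
$$\theta|v^T(z-y)|\le C\big(\theta^2D(z,y)+s^Tv\big).$$
If $s^Tv>0$, take $\theta^2=s^Tv/(s^Tv+D(z,y))$. If $s^Tv=0$, then $y$ minimizes $D(\cdot,x)$ on $\mathbb R^n$, so $v=0$. ∎

## 3 A trust region proximal BFGS method for $(MOP)$

Put $\ell_j(x,d)=\nabla f_j(x)^Td+g_j(x+d)-g_j(x)$. For positive definite $B_1,\dots,B_m$ and $\Delta\in(0,\infty]$, the subproblem of [1] is
$$P(x,\Delta):\qquad t=\min_{\|d\|\le\Delta}\ \max_{j\in\Lambda_m}\ \Big\{\ell_j(x,d)+\tfrac12d^TB_jd\Big\}.$$
It has a unique solution $d$. If $x$ is weak efficient then $d=0$, and otherwise $t<0$. By convexity of $\ell_j(x,\cdot)$, for $0<\alpha\le1$,
$$F_j(x+\alpha d)-F_j(x)\le\alpha t-\tfrac\alpha2d^TB_jd+D_j(x+\alpha d,x).\tag{3}$$

**Lemma 3.** *There is $\lambda\ge0$ with $\sum_j\lambda_j=1$ such that $\sum_j\lambda_jd^TB_jd\le2|t|$ and*
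$$-\sum_j\lambda_j\ell_j(x,w)\le|t|+\sum_j\lambda_jd^TB_jw\qquad\text{for }\|w\|\le\Delta .$$

**Proof:** Write $\ell=\sum\lambda_j\ell_j(x,\cdot)$ and $B=\sum\lambda_jB_j$. By the minimax theorem, $\lambda$ can be chosen so that $d$ minimizes $\ell(w)+\frac12w^TBw$ on the ball, with value $t$. Optimality gives $\ell(w)-\ell(d)+d^TB(w-d)\ge0$. That is,
$$-\ell(w)\le|t|-\tfrac12d^TBd+d^TBw .$$
This gives the second assertion, and $w=0$ gives the first. ∎

### 3.1 Algorithm

For a step $s$, a gradient difference $v$ and a scalar $\vartheta$, the matrix update is
$$B^+=B-\frac{Bss^TB}{s^TBs}+\frac{\bar v\bar v^T}{s^T\bar v},\qquad \bar v=\vartheta v+(1-\vartheta)Bs .\tag{4}$$
Powell's damping rule [15] takes $\vartheta=1$ if $s^Tv\ge0.2\,s^TBs$. Otherwise it takes $\vartheta=0.8\,s^TBs/(s^TBs-s^Tv)$. For a convex function, $\vartheta\in[0.8,1]$.

**Algorithm 1** (Trust region proximal BFGS method)

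- **Step 1.** Choose $x^0$, positive definite matrices $B_j^0$, $\sigma_0\in(0,1)$ and $\Delta_{min}\in(0,\infty]$. Set $k=0$.
- **Step 2.** Choose $\Delta_k\in[\Delta_{min},\infty]$ by any rule. Solve $P(x^k,\Delta_k)$ with the matrices $B_j^k$ to get $d^k$ and $t^k$. If $d^k=0$, stop.
- **Step 3.** Let $\alpha_k$ be the first $\alpha\in\{1,\frac12,\frac14,\dots\}$ with $\min_j\{F_j(x^k)-F_j(x^k+\alpha d^k)\}\ge\sigma_0\alpha|t^k|$. Set $s^k=\alpha_kd^k$ and $x^{k+1}=x^k+s^k$.
- **Step 4.** Obtain each $B_j^{k+1}$ from (4) with Powell's rule, $s=s^k$ and $v=\nabla f_j(x^{k+1})-\nabla f_j(x^k)$. Increase $k$ by one and go to Step 2.

Step 3 is finite by (3).

**Note 1.** For $\alpha=1$, the test in Step 3 is the ratio test of [1]. When it fails, [1] shrinks the radius and solves the subproblem again. We backtrack instead, following Nocedal and Yuan [12]. Every run of the method of [1] with no rejected step is a run of Algorithm 1.

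The analysis also covers the classical method.

**Algorithm 2** (BFGS with a Wolfe line search). Let $m=1$, $g_1=0$ and $f=f_1$. Take $\Delta_k=\Delta_{min}=\infty$, so that $d^k=-(B^k)^{-1}\nabla f(x^k)$ and $t^k=\frac12\nabla f(x^k)^Td^k$. For fixed $0<c_1<c_2<1$, choose any $\alpha_k>0$ such that $s^k=\alpha_kd^k$ satisfies
$$f(x^k+s^k)\le f(x^k)+c_1\nabla f(x^k)^Ts^k,\qquad \nabla f(x^k+s^k)^Ts^k\ge c_2\nabla f(x^k)^Ts^k .$$
Set $x^{k+1}=x^k+s^k$ and apply (4) with $\vartheta=1$.

## 4 Convergence analysis of Algorithms 1 and 2

Throughout this section the level set $L=\{x:F(x)\le F(x^0)\}$ is bounded, and each $f_j$ is $\kappa$-regular on the compact convex set
$$X=\{2y-z:\ y,z\in L\}\supset L .$$
We consider an infinite run of either algorithm. Then $u(x^k)>0$ for all $k$, and $L$ has interior points. Put $\eta=\min\{1,\Delta_{min}/\operatorname{diam}L\}$.

The letter $C$ denotes positive constants depending only on $m,n,\kappa,\eta$ and $\sigma_0$ (or $c_1,c_2$). Constants $C_0$ may also depend on the problem and the initial data. Neither depends on the integers $T,J,K$ introduced below.

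Both algorithms satisfy
$$F_j(x^k)-F_j(x^{k+1})\ge\alpha_k|t^k|/C .\tag{5}$$
By the Cauchy–Schwarz inequality applied to the last term of (4),
$$B^+\preceq B-\vartheta\frac{Bss^TB}{s^TBs}+\frac{vv^T}{s^Tv}.\tag{6}$$
If $s^Tv=0$ then $v=0$, and the last term is read as zero.

**Lemma 4.** *For all $j$, $k$ and $K$,*
$$\|B_j^k\|\le C_0(k+1),\qquad\sum_{k<K}\log\frac1{\alpha_k}\le CK+mn\log\big(C_0(K+1)\big).$$

**Proof:** Since $X$ contains a ball, Lemma 2(iv) gives $\|v\|^2\le C_0s^Tv$. The first bound follows from (6).

Put $\tau_j^k=\det B_j^{k+1}/\det B_j^k$, which equals $s^T\bar v/s^TB_j^ks$. In Algorithm 2, the second Wolfe condition gives $\tau_1^k\ge(1-c_2)/\alpha_k$.

In Algorithm 1, $\tau_j^k=\max\{0.2,\ s^Tv/s^TB_j^ks\}$. If $\alpha_k<1$, then $2\alpha_k$ was rejected because of some $j$. For this $j$, (3) and Lemma 2(iii) give
$$s^TB_j^ks/\alpha_k<D_j(x^k+2s,x^k)\le Cs^Tv .$$
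Thus in both algorithms $1/\alpha_k\le C\prod_j\tau_j^k$. Multiply over $k<K$ and use the first bound. ∎

Two families of norms will be compared. The first describes the models:
$$\|w\|_{j,k}=(w^TB_j^kw)^{1/2}.$$
The second describes the functions. For $\rho>0$, let $S=\{y\in X:D_j(y,x^k)\le\rho\}$, and let $|\cdot|_{j,k,\rho}$ be the norm with unit ball $S-S$. By (1),
$$|w|_{j,k,\theta\rho}\le|w|_{j,k,\rho}\le\sqrt{\kappa\theta}\,|w|_{j,k,\theta\rho}\qquad(\theta\ge1).\tag{7}$$
We also use the affine functions $\xi_j^k(y)=(s^k)^TB_j^k(y-x^k)/\|s^k\|_{j,k}$.

Fix a positive integer $T$, to be chosen at the end.

**Lemma 5.** *Let $a\le k\le a+T$ and $\rho>0$. Suppose a convex set $\mathcal C\subset L$ contains $x^a,\dots,x^k$, and $0\le F_j(x^a)-F_j(y)\le\rho$ on $\mathcal C$. Then for all $y\in\mathcal C$ and $w\in\mathbb R^n$:*

*(i) $|y-x^a|_{j,a,\rho}\le C$ and $|w|_{j,a,\rho}\le C|w|_{j,k,\rho}$.*

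*(ii) $\|w\|_{j,k}\le\|w\|_{j,a}+C\sqrt{T\rho}\,|w|_{j,a,\rho}$.*

*(iii) $\|y-x^k\|_{j,k}^2+\frac12\sum_{i=a}^{k-1}\xi_j^i(y)^2\le\|y-x^a\|_{j,a}^2+CT\rho$.*

**Proof:** For $y,y'\in\mathcal C$, Lemma 2(ii) and convexity of $g_j$ give
$$D_j(y,y')\le C\big(F_j(y)+F_j(y')-2F_j(\tfrac{y+y'}2)\big)\le C\rho .$$
So $D_j(z,y')\le C(D_j(z,y)+\rho)$ for all $z\in X$. Together with (7), this proves (i).

Consider one of the steps $i=a,\dots,k-1$, with data $s,v,\vartheta$. We have $s^Tv\le C\rho$. By Lemma 2(iv),
$$(v^T(z-x^{i+1}))^2\le C\rho\,s^Tv\tag{8}$$
for $z\in\mathcal C$, and also for $z\in X$ with $D_j(z,x^a)\le\rho$. Hence $(v^Tw)^2\le C\rho\,s^Tv\,|w|_{j,a,\rho}^2$. Summing (6) proves (ii).

Write $\xi=\xi_j^i(y)$ and $B=B_j^i$. The matrix $B-Bss^TB/s^TBs$ annihilates $s$. Therefore (6) and (8) give
$$\|y-x^{i+1}\|_{j,i+1}^2\le\|y-x^i\|_{j,i}^2-\xi^2+(1-\vartheta)\big(\xi-\|s\|_{j,i}\big)^2+C\rho .$$
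The third term on the right vanishes in Algorithm 2. In Algorithm 1 it is at most $0.4\,\xi^2+0.4\|s\|_{j,i}^2$, and (3) gives
$$\tfrac12\|s\|_{j,i}^2\le F_j(x^i)-F_j(x^{i+1})+D_j(x^{i+1},x^i)\le C\rho .$$
Summing over $i$ proves (iii). ∎

### 4.1 A hierarchy of radii

Fix $K=JT$ with $J\ge1$. Let $H=\max_j\{F_j(x^0)-\min_LF_j\}$ and
$$M=\max\Big\{1,\ \sqrt{TH},\ 1/u(x^K),\ \operatorname{diam}X\cdot\max_{j,\,k\le K}\|B_j^k\|^{1/2}\Big\}.$$
For $k\le K$ and a vector $R>0$ in $\mathbb R^m$, define
$$\mathcal C_k(R)=\{y:\ F(y)\le F(x^k),\ \ \|y-x^k\|_{j,k}\le R_j\text{ for all }j\},$$
$$h_j^k(R)=\max_{y\in\mathcal C_k(R)}\{F_j(x^k)-F_j(y)\}.$$
The function $h_j^k$ is nondecreasing. Contracting towards $x^k$ shows that
$$h_j^k(\theta R)\le\theta h_j^k(R)\qquad(\theta\ge1).\tag{9}$$

For $1\le i\le n$, define the widths
$$\omega_{j,i}^k(\rho)=\max\Big\{\sqrt{T\rho},\ \ \max_{\dim U=i}\ \min_{0\ne w\in U}\frac{\|w\|_{j,k}}{|w|_{j,k,\rho}}\Big\},$$
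where $U$ runs over linear subspaces. Put $\omega_{j,n+1}^k(\rho)=\sqrt{T\rho}$. The widths are nondecreasing in $\rho$ and nonincreasing in $i$. By (7),
$$\omega_{j,i}^k(\theta\rho)\le\sqrt{\kappa\theta}\ \omega_{j,i}^k(\rho)\qquad(\theta\ge1).\tag{10}$$

A *level* is a multi-index $r\in\{1,\dots,n+1\}^m$. To it we attach the order-preserving map
$$R\mapsto\big(\omega_{j,r_j}^k(h_j^k(R))\big)_{j\in\Lambda_m}.$$
This map sends the box $[M^{-2},M]^m$ into itself. The upper bound follows from $h_j^k\le H$ and $\|w\|\le\operatorname{diam}X\cdot|w|_{j,k,\rho}$. For the lower bound, let $y$ attain $u(x^k)\ge1/M$. Then $x^k+M^{-3}(y-x^k)\in\mathcal C_k(R)$, so $h_j^k(R)\ge M^{-4}$.

By the Knaster–Tarski theorem, the map has a greatest fixed point $R^k=R^k(r)$ in the box, and $R^k(r)$ is nonincreasing in $r$. Put $\rho_j^k=h_j^k(R^k)$. Then
$$R_j^k=\omega_{j,r_j}^k(\rho_j^k)\ge\sqrt{T\rho_j^k}.\tag{11}$$
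Informally, level $r$ restricts motion in the $r_j-1$ directions where $B_j^k$ overestimates the curvature most, and leaves the other directions free. These radii are used only in the analysis.

A *block* is a set $I=\{p,\dots,p+T\}$ with $p\in\{0,T,\dots,(J-1)T\}$.

**Lemma 6.** *Fix a level $r$, a block $I$, an index $a\in I$ and $\theta\ge1$. Suppose $\mathcal C_k(R^k)\subset\mathcal C_a(\theta R^a)$ for all $k\in I$ with $k\ge a$. Put*
$$N_j(w)=\sqrt\theta\,R_j^a\,|w|_{j,a,\theta\rho_j^a}.$$
*Then for these $k$ and all $j$:*

*(i) $\rho_j^k\le\theta\rho_j^a$ and $|w|_{j,a,\theta\rho_j^a}\le C|w|_{j,k,\rho_j^k}$ for all $w$.*

*(ii) Every subspace of dimension $r_j$ contains some $w\ne0$ with $\|w\|_{j,a}+\|w\|_{j,k}\le CN_j(w)$.*

*(iii) $R_j^k\le C\sqrt\theta R_j^a$.*

*(iv) $\|y-x^a\|_{j,k}+N_j(y-x^a)\le C\sqrt\theta R_j^a$ for $y\in\mathcal C_k(R^k)$.*

**Proof:** By (9), Lemma 5 applies with $\mathcal C=\mathcal C_a(\theta R^a)$ and $\rho=\theta\rho_j^a$. The assumed inclusion gives $\rho_j^k\le\theta\rho_j^a$. Lemma 5(i) and (7) give the rest of (i).

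By (10) and (11), a subspace of dimension $r_j$ contains $w\ne0$ with $\|w\|_{j,a}\le\sqrt\kappa N_j(w)$. Lemma 5(ii) and (11) then give (ii).

By (i) and (ii), both terms in the definition of $\omega_{j,r_j}^k(\rho_j^k)$ are at most $C\sqrt\theta R_j^a$. This is (iii).

Lemma 5(iii) with $y=x^a$ gives $\|x^k-x^a\|_{j,k}\le C\sqrt\theta R_j^a$. Combine this with (iii) and Lemma 5(i) to obtain (iv). ∎

We now measure how much a level changes during a block. Let $Z_r(I)$ be the least $Z\ge2$ such that, for all $a\le k$ in $I$, all $j$ and all $w$,
$$\mathcal C_k(R^k)\subset\mathcal C_a(ZR^a),\tag{12}$$
$$\|w\|_{j,a}\le Z\big(\|w\|_{j,k}+R_j^a|w|_{j,a,\rho_j^a}\big).\tag{13}$$
Put
$$Y_r(I)=\max_j\ \max_{a\le k\text{ in }I}\frac{R_j^a}{R_j^k},\qquad W_r(I)=Y_r(I)Z_r(I).$$
Thus $Z_r$ measures expansion and $Y_r$ measures contraction. The next lemma says that a level can expand only as far as the preceding levels change. Here $e_j$ is the $j$-th unit multi-index.

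**Lemma 7.** *Let $\Theta$ be the largest of $2$ and the numbers $W_{r-e_j}(I)$ with $r_j>1$. Then $Z_r(I)\le\Theta^C$.*

**Proof:** Fix $a\in I$, and let $\theta\ge1$ be the least number satisfying the hypothesis of Lemma 6 at level $r$. For given $j$ and $k\ge a$ in $I$, abbreviate
$$\|\cdot\|_a=\|\cdot\|_{j,a},\quad\|\cdot\|_k=\|\cdot\|_{j,k},\quad R=R_j^a,\quad\rho=\rho_j^a,\quad N=N_j .$$
If $r_j>1$, a bar denotes quantities at level $r-e_j$. In that case put
$$\Omega=\bar R_j^a/R\ge1,\qquad\bar\rho=\bar\rho_j^a,\qquad\bar N(w)=\Omega R\,|w|_{j,a,\bar\rho}.$$

*Claim.* Let $\Xi\ge\Theta$. If $r_j=1$, or if $r_j>1$ and $\theta\le\Xi\Omega$, then
$$\|w\|_a\le\Xi^C\big(\|w\|_k+N(w)\big)\qquad\text{for all }w.\tag{14}$$

For $r_j=1$ this follows from Lemma 6(ii). Let $r_j>1$.

We first compare the two levels at time $a$. Put $\mu=\max_l\bar R_l^a/R_l^a$. By (9), $\bar\rho_l^a\le\mu\rho_l^a$ for all $l$. If the maximum is attained at some $l\ne j$, then (10) and (11) give $\mu\le\sqrt{\kappa\mu}$. Otherwise $\mu=\Omega$. In both cases
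$$\rho\le\bar\rho\le\kappa\Omega\rho .$$
Both $\theta\rho$ and $\bar\rho$ therefore lie between $\rho$ and $\kappa\Xi\Omega\rho$. By (7),
$$\bar N\le\sqrt\kappa\,\Omega N,\qquad N\le\kappa\sqrt{\Xi/\Omega}\ \bar N.\tag{15}$$
Also, (13) at level $r-e_j$ gives
$$\|w\|_a\le\Xi\big(\|w\|_k+\bar N(w)\big).\tag{16}$$

Let $C_1\ge\kappa$ be a large constant, fixed below. If $\Omega\le C_1\Xi^4$, then (15) and (16) prove (14).

Suppose $\Omega>C_1\Xi^4$. By the definition of $Y_{r-e_j}$, we have $\bar R_j^k\ge\Omega R/\Xi$. Lemma 6 applies at level $r-e_j$ with $\Xi$ in place of $\theta$. Its part (i) gives
$$T\bar\rho_j^k\le T\Xi\bar\rho\le\kappa\Xi\Omega R^2<(\Omega R/\Xi)^2 .$$
So $\bar R_j^k$ equals the second term in the definition of the width. Hence there is a subspace $U$ of dimension $r_j-1$ on which
$$\|z\|_k\ge\bar R_j^k\,|z|_{j,k,\bar\rho_j^k}\ge\frac{\bar N(z)}{C\,\Xi^{3/2}} .$$
The last inequality uses Lemma 6(i) and (7). From (15) and (16) we get
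$$N(z)\le CC_1^{-1/2}\|z\|_k,\qquad\|z\|_a\le C\,\Xi^{5/2}\|z\|_k\qquad(z\in U).\tag{17}$$
This proves (14) for $w\in U$.

For $w\notin U$, apply Lemma 6(ii) at level $r$ to $U+\mathbb Rw$. It gives a nonzero vector $cw+z$, with $z\in U$, such that
$$\|cw+z\|_a+\|cw+z\|_k\le C\big(|c|N(w)+N(z)\big).\tag{18}$$
Hence $\|z\|_k\le|c|\,\|w\|_k+C|c|N(w)+CN(z)$. Fix $C_1$ so large that, by (17), the last term is at most $\frac12\|z\|_k$. Then
$$\|z\|_k\le C|c|\big(\|w\|_k+N(w)\big).$$
In particular $c\ne0$. Inserting this bound, (17) and (18) into $|c|\,\|w\|_a\le\|cw+z\|_a+\|z\|_a$ gives (14). The claim is proved.

We apply the claim twice. Suppose $\theta>1$. By minimality of $\theta$, there are $j$, $k$ and $y\in\mathcal C_k(R^k)$ with $\|y-x^a\|_a=\theta R$. If $r_j>1$, then
$$y\in\mathcal C_k(\bar R^k)\subset\mathcal C_a(\Theta\bar R^a),$$
so $\theta\le\Theta\Omega$. Thus (14) holds for this $j$ with $\Xi=\Theta$. Taking $w=y-x^a$ and using Lemma 6(iv), we get $\theta R\le\Theta^C\sqrt\theta R$. Therefore $\theta\le\Theta^C$, which gives (12) with $Z=\Theta^C$.

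Now the claim holds for every $j$ and $k$ with $\Xi=\max\{\Theta,\theta\}$. Since $N(w)\le\sqrt\theta R|w|_{j,a,\rho}$, it gives (13) with $Z=\Theta^C$. ∎

**Lemma 8.** *For every level $r$, the sum over the $J$ blocks satisfies*
$$\sum_I\log W_r(I)\le C(J+\log M).$$

**Proof:** Let $I=\{p,\dots,p+T\}$ and $a\le k$ in $I$. Apply Lemma 6(iii) from $p$ to $a$, and from $k$ to $p+T$. This gives
$$R_j^a/R_j^k\le CZ_r(I)\,R_j^p/R_j^{p+T}.$$
The right side is at least one, as the case $a=k$ shows. So $Y_r(I)$ is at most the product of the right sides over $j$. The ratios telescope over the blocks, and all radii lie in $[M^{-2},M]$. Hence
$$\sum_I\log W_r(I)\le C\sum_I\log Z_r(I)+3m\log M .$$
By Lemma 7, the right side is at most
$$C\Big(J+\log M+\sum_{j:\,r_j>1}\ \sum_I\log W_{r-e_j}(I)\Big).$$
Induction on $r_1+\dots+r_m$, starting from $r=(1,\dots,1)$, completes the proof. There are at most $mn$ induction steps. ∎

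### 4.2 Linear convergence

The bound in Lemma 8 has a constant independent of $T$. In contrast, the last level must change by a power of $T$ in each block, unless the step lengths are small.

**Lemma 9.** *Let $r=(n+1,\dots,n+1)$, $I=\{p,\dots,p+T\}$ and $W=W_r(I)$. Then*
$$\Big(\prod_{k=p}^{p+T-1}\alpha_k\Big)^{1/T}\le\frac{CW^7}{T}.$$

**Proof:** All sums over $k$ below run from $p$ to $p+T-1$. At this level $(R_j^k)^2=T\rho_j^k$. Put $\rho_j=\rho_j^p$, $\rho_*=\min_j\rho_j$ and $\mathcal C=\mathcal C_p(WR^p)$.

Lemma 5(iii), with $\rho=W\rho_j$, gives $\sum_k\xi_j^k(y)^2\le CW^2T\rho_j$ for every $y\in\mathcal C$. Apply this to the vertices of a simplex of largest volume in $\mathcal C$. Every point of $\mathcal C$ has barycentric coordinates in $[-1,1]$ with respect to that simplex, and $\xi_j^k$ is affine. Hence
$$\sum_k\max_{y\in\mathcal C}\xi_j^k(y)^2\le CW^2T\rho_j.\tag{19}$$

Let $y^k\in\mathcal C_k(R^k)\subset\mathcal C$ be the average of $m$ points attaining $\rho_1^k,\dots,\rho_m^k$. Then
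$$F_j(x^k)-F_j(y^k)\ge\rho_j^k/m\ge\pi_j:=\rho_j/(mW^2).$$
Put $V_k=\sum_j\xi_j^k(y^k)^2/\pi_j$. By (19), $\sum_kV_k\le CW^4T$.

Apply Lemma 3 at $x^k$ with $w=\eta(y^k-x^k)$, and put $\pi=\sum_j\lambda_j\pi_j$. Since $-\ell_j(x^k,w)\ge\eta\pi_j$, the Cauchy–Schwarz inequality gives
$$\eta\pi\le|t^k|+\eta\sqrt{2|t^k|V_k\pi}\le|t^k|+\eta V_k|t^k|+\tfrac12\eta\pi .$$
So $1/|t^k|\le2mW^2(\eta^{-1}+V_k)/\rho_*$, and therefore
$$\sum_k\frac1{|t^k|}\le\frac{CW^6T}{\rho_*}.$$
Since $x^{p+T}\in\mathcal C$, (5) and (9) give $\sum_k\alpha_k|t^k|\le CW\rho_*$. Apply the arithmetic–geometric mean inequality to both sums and multiply. ∎

**Theorem 1.** *Suppose $L$ is bounded and every $f_j$ is $\kappa$-regular on $X$. Let $\{x^k\}$ be generated by Algorithm 1, or by Algorithm 2 when $m=1$ and $g_1=0$. Then either the algorithm stops at a weak efficient solution, or*
$$u(x^k)\le C_0e^{-ck}\qquad\text{for all }k .$$
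*The constant $c>0$ depends only on $m,n,\kappa,\eta$ and $\sigma_0$ (or $c_1,c_2$).*

**Proof:** Take logarithms in Lemma 9 and sum over the $J$ blocks. By Lemmas 4 and 8,
$$J\log T\le C_*\Big(J+\log\big(C_0(K+1)M\big)\Big),$$
where $C_*$ does not depend on $T$ or $J$. Choose $T=\lceil e^{2C_*}\rceil$. Then $e^J\le C_0(K+1)M$.

By Lemma 4 and $u(x^K)\le u(x^0)$, we have $M\le C_0\sqrt T(K+1)/u(x^K)$. Hence, for every $J\ge1$,
$$u(x^{JT})\le C_0\sqrt T\,(JT+1)^2e^{-J}.$$
Since $u(x^k)$ is nonincreasing, the theorem follows with $c=1/(2T)$. ∎

**Corollary 1.** *Suppose $L$ is bounded and every $f_j$ is convex and real-analytic.*

*(i) For arbitrary convex $g_j:\mathbb R^n\to\mathbb R$, Algorithm 1 stops at a weak efficient solution or gives $u(x^k)\to0$ R-linearly.*

*(ii) If the $g_j$ are also semialgebraic, the distance from $x^k$ to the weak efficient set tends to zero R-linearly.*

*(iii) In Algorithm 2, the values and the iterates converge R-linearly (or finitely) to the minimum value and the unique minimizer. For a polynomial, the rate for the values depends only on $n$, the degree, $c_1$ and $c_2$.*

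**Proof:** Part (i) and the statements about values in (iii) follow from Theorem 1 and Lemma 1.

In (ii) and (iii), $u$ is continuous and subanalytic on the compact subanalytic set $L$, because the supremum defining it may be taken over $L$. The Łojasiewicz inequality [2, Section 6] gives $\gamma>0$ with
$$\operatorname{dist}\big(x,u^{-1}(0)\cap L\big)\le C_0u(x)^\gamma\qquad(x\in L).$$
This proves the statements about distances. In (iii) the minimizer is unique. Otherwise $f$ would be constant on a segment, hence on a whole line, which contradicts boundedness of $L$. ∎

**Note 2.** The induction in Lemma 8 makes $T$ doubly exponential in $mn$. So Theorem 1 identifies the type of convergence, but its contraction factor is of no numerical use.

## 5 Quadratic problems and examples

For quadratic smooth parts, one fixed metric for each objective suffices, and the rate is explicit. This case includes the $l_1$-regularized multi-objective least squares problem of [1].

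**Theorem 2.** *Let each $f_j$ be quadratic with Hessian $A_j\succeq0$, and let $L$ be bounded. Run Algorithm 1 with $B_j^0=bI\succeq A_j$, $b>0$, and $\Delta_{min}\ge\operatorname{diam}L$. Then $\alpha_k=1$ for all $k$. With $H_0=u(x^0)+b(\operatorname{diam}L)^2$, every iterate satisfies*
$$u(x^K)\le3H_0\sqrt{K+1}\,\exp\Big(-\frac{K}{3000\,m^2n}\Big).$$

**Proof:** Write $\|w\|_B^2=w^TBw$, and omit the indices $j,k$ where possible. By (4),
$$\|w\|_{B^+}^2=\min_c\|w-cs\|_B^2+(\bar v^Tw)^2/s^T\bar v.\tag{20}$$
Here $\bar v=\tilde As$ with $\tilde A=\vartheta A+(1-\vartheta)B$. If $B\succeq A$, then $B\succeq\tilde A$, and (20) gives $B^+\succeq\tilde A\succeq A$. So $B_j^k\succeq A_j$ for all $k$. By (3), $\alpha_k=1$ and
$$\delta_j:=F_j(x^k)-F_j(x^{k+1})\ge|t^k|+\tfrac12\big(\|s\|_B^2-\|s\|_A^2\big).\tag{21}$$
By (6), $\|B_j^k\|\le b(k+1)$.

Assume $u(x^K)>0$. Put $\gamma=1/(1500m^2)$, $\varepsilon=u(x^K)^2/(4H_0(K+1))$ and
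$$\Gamma_k=\max_{y\in L}\min_j\Big\{F_j(x^k)-F_j(y)-\tfrac\gamma2\|y-x^k\|_{j,k}^2\Big\}.$$
Move from $x^k$ towards a point attaining $u(x^k)$, by the fraction $u(x^K)/(H_0(K+1))$. This shows that $\Gamma_k\ge2\varepsilon$ for $k\le K$.

Define
$$G=\gamma B+A+\frac{2\varepsilon}{(\operatorname{diam}L)^2}I,\qquad\beta_j^k=\gamma\,\frac{s^TBG^{-1}Bs}{s^TBs},\qquad\beta_k=\max_j\beta_j^k .$$
Then
$$\gamma(s^TBw)^2\le\beta_j^k\,\|s\|_B^2\,\|w\|_G^2.\tag{22}$$
Use the rank-one determinant formula for the two terms in (6). After the subtraction, the matrix still dominates $A$. So $\det G^+\le(1-0.8\beta_j^k)(1+\gamma)\det G$, and
$$0.8\sum_{k<K}\beta_k\le mK\gamma+mn\log(2H_0/\varepsilon).\tag{23}$$

By (22), $s^TBw\le\frac{\beta_k}{2\gamma}\|s\|_B^2+\frac12\|w\|_G^2$. Also $-\ell_j(x^k,w)=F_j(x^k)-F_j(x^k+w)+\frac12\|w\|_A^2$. Hence Lemma 3 gives $\Gamma_k\le(1+\beta_k/\gamma)|t^k|+\varepsilon$, and so
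$$|t^k|\ge\frac{\Gamma_k}{2(1+\beta_k/\gamma)}.\tag{24}$$

Next put $\beta=\min\{\beta_k,0.95\}$. We claim that for every $j$ and $w$,
$$\gamma\|w-s\|_{B^+}^2\ge\gamma\|w\|_B^2-\beta\|w\|_G^2-\delta_j.\tag{25}$$
If $\beta_j^k\le0.95$, this follows from (20) and (22).

Suppose $\beta_j^k>0.95$. In coordinates where $B=I$, we have $0\preceq A\preceq I$ and $I-\gamma(\gamma I+A)^{-1}\succeq A/2$. So $\|s\|_A^2\le2(1-\beta_j^k)\|s\|_B^2<0.1\|s\|_B^2$. Powell's rule then gives $1-\vartheta\ge0.1$, and thus $B^+\succeq0.1B$. Therefore
$$\|w-s\|_{B^+}^2\ge0.05\|w\|_B^2-0.1\|s\|_B^2 .$$
Since $\delta_j\ge0.45\|s\|_B^2$ by (21), (25) follows.

Let $y=x^k+w$ attain $\Gamma_{k+1}$. By convexity of $g_j$,
$$F_j(x^k)-F_j\big(x^k+(1-\beta)w\big)\ge(1-\beta)\big(F_j(x^k)-F_j(y)+\tfrac\beta2\|w\|_A^2\big).$$
Use the point $x^k+(1-\beta)w$ in the definition of $\Gamma_k$. With (21) and (25), this gives
$$\Gamma_k\ge(1-\beta)\big(\Gamma_{k+1}+\tfrac12|t^k|-\beta\varepsilon\big).$$
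Hence $\Gamma_{k+1}\le(1+21\beta_k)\Gamma_k-\frac12|t^k|$. By (24),
$$\log\frac{\Gamma_{k+1}}{\Gamma_k}\le21\beta_k-\frac1{4(1+\beta_k/\gamma)}.\tag{26}$$

Suppose $K\gamma\ge n\log(2H_0/\varepsilon)$. By (23), the mean of the $\beta_k$ is at most $2.5m\gamma$. By Jensen's inequality, the mean of the right side of (26) is at most $52.5m\gamma-1/(14m)\le-1/(28m)$. So $2\varepsilon\le H_0e^{-K/(28m)}$.

Thus $\varepsilon\le2H_0e^{-K\gamma/n}$, whether or not this supposition holds. Substituting the values of $\varepsilon$ and $\gamma$ proves the theorem. ∎

No step is rejected in Theorem 2. So it applies to the algorithm of [1] without modification, for these initial matrices and $\Delta_0\ge\operatorname{diam}L$.

For one objective, the proximal gradient method already converges linearly on $l_1$-regularized least squares, by the error bound theory of Luo and Tseng [11]. This fails for two objectives.

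**Example 1.** On $\mathbb R^2$ use the orthonormal coordinates $p=(x_1+x_2)/\sqrt2-2$ and $q=(x_1-x_2)/\sqrt2$. Let
$$f_1=\tfrac12(p-1)^2,\qquad f_2=\tfrac12(p-2)^2+\tfrac12q^2,\qquad g_1=g_2=\|x\|_1/\sqrt2 .$$
Consider the proximal gradient method, that is, $B_j^k\equiv I$ with unit steps and no radius constraint. We show that for some starting point,
$$u(x^k)\ge\frac1{24(k+2)^2}\qquad\text{for all }k.\tag{27}$$

The square $0<p,q<1$ lies in the open positive orthant. There, up to constants, $F_1=\frac12p^2$ and $F_2=\frac12(p-1)^2+\frac12q^2$. The step is minus the shortest convex combination of the gradients $(p,0)$ and $(p-1,q)$. With $z=q^2$, this gives
$$p^+=\frac p{1+z},\qquad q^+=q(1-p^+).$$
These iterates stay in the square.

A direct computation shows that $z-2p$ increases by $z(p^+)^2$ and that $z-p$ decreases by $zp^+(1-p^+)$. So the disjoint open regions $\{z>2p\}$ and $\{z<p\}$ are forward invariant.

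Fix $p_0=1/4$. The values $z_0\in(0,1)$ whose orbits enter these two regions form two disjoint nonempty open sets. By connectedness, some orbit satisfies $p_k\le z_k\le2p_k$ for all $k$. Along it, $1/p_{k+1}-1/p_k=z_k/p_k\in[1,2]$. Thus $p_k\to0$ and $p_k\ge1/(2k+4)$.

In each step both objectives decrease by at least
$$\tfrac12\|d\|^2\ge\tfrac12(p^+)^2z=\tfrac12p^+(p-p^+)\ge\tfrac16\big(p^2-(p^+)^2\big).$$
Summing over all later steps gives $u(x^k)\ge p_k^2/6$, which proves (27).

In particular, no Polyak–Łojasiewicz inequality $|t|\ge\tau u(x)$ with $B_j=I$ and $\tau>0$ holds on this level set. Starting from the same point and the same matrices, Algorithm 1 converges linearly.

**Example 2.** The conclusion of Theorem 1 cannot be improved to a superlinear rate. Take $m=n=1$, $f=x^4$, $g=0$, $x^0>0$ and $B^0\ge12(x^0)^2$ in Algorithm 1. If $B^k\ge12(x^k)^2$, then $\frac23x^k\le x^{k+1}<x^k$ and $B^{k+1}\ge v/s\ge12(x^{k+1})^2$. Hence $u(x^k)\ge(2/3)^{4k}u(x^0)$.

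## 6 Conclusion

For convex problems with analytic smooth parts and a bounded level set, the damped BFGS update yields linear convergence of the merit function without any nondegeneracy assumption. The same holds for the classical BFGS method on analytic convex functions. Example 1 shows that the matrix updates are responsible for this rate, even for $l_1$-regularized least squares.

Three questions are left open. We have not obtained a rate for the rule of [1] that solves the subproblem again after a rejection. We have not proved convergence of the whole sequence $\{x^k\}$ for arbitrary $g_j$. We also do not know whether $1/c$ in Theorem 1 can be made polynomial in $m$ and $n$.
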